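\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{booktabs}
\usepackage{xspace}

\newcommand{\el}{\ensuremath{\mathcal{E\!L}}\xspace}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\nec}{\operatorname{nec}}
\newcommand{\sub}{\sqsubseteq_{\Tmc}}
\newcommand{\Blk}{\mathsf{Block}}
\newcommand{\Edg}{\mathsf{Edge}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Fail}{\mathsf{Fail}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Open Minded Reasoning in Statistical \el}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
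A statistical \el knowledge base is open minded if it bounds proportions only
from below. Pe\~naloza and Potyka stated that, for these knowledge bases, one
can decide in polynomial time whether a concept must cover a proportion $m$ of
the domain. We show that their algorithm is incomplete and determine the
complexity of the problem. If the uncertain statements have bounds at most
$\lambda<1$, it is in P for $m\ge\lambda$ and coNP-complete for every fixed
$0<m<\lambda$. In the latter range it is NP-hard even to distinguish a tight
lower bound of $0$ from one of at least $m$. Our reduction needs only $O(k)$
uncertain statements to encode a circuit with $k$ inputs. For concept name
queries over knowledge bases with no concept inclusions and all bounds equal to
$\lambda$, the boundary between P and coNP-completeness moves to $m=\lambda^2$.
\end{abstract}

\section{Introduction}

Statistical probabilities describe how common a property is in a population,
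as opposed to how strongly an agent believes something~\cite{Hal90}. Pe\~naloza
and Potyka~\cite{PP17} added such probabilities to description logics by
counting the elements of finite interpretations. A statement
$(A\mid B)[\ell,u]$ in their logic requires the share of $A$ within $B$ to lie
between $\ell$ and $u$.

These statements are costly. Classical \el has polynomial-time
reasoning~\cite{BBL05}, while consistency in Statistical \el is
\textsc{ExpTime}-complete~\cite{Bed21}. The hardness proofs use upper bounds to
imitate negation. For this reason, \cite{PP17} proposed \emph{open minded}
knowledge bases, in which every upper bound is $1$. They are always consistent,
and the reasoning problem studied for them is \emph{$m$-necessity}: does a given
concept cover at least a proportion $m$ of every model? The tractability result
of~\cite{PP17} states that a completion algorithm solves this problem in
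polynomial time.

We show that this algorithm is incomplete and that, unless
$\mathrm{P}=\mathrm{NP}$, it cannot be repaired. We also find out how much of
the result survives. Call a statement \emph{uncertain} if its lower bound is
strictly between $0$ and $1$, and suppose that these bounds are at most
$\lambda<1$. Unless the query concept covers the whole domain for classical
reasons, its tight lower bound lies in $[0,\lambda]$, and subsumption tests
decide whether it equals $\lambda$. Our main result is that, for every fixed
$0<m<\lambda$, it is NP-hard to distinguish the value $0$ from values in
$[m,\lambda]$. For instance, let all uncertain statements have the form ``at
least $99\%$ of the population belong to $A$.'' Unless
$\mathrm{P}=\mathrm{NP}$, every sound polynomial-time reasoner reports the lower
bound $0$ for some concepts that must cover $98\%$ of the population.
Table~\ref{tab:results} summarizes the resulting classification.

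\begin{table}[tb]
\caption{Complexity of $m$-necessity for fixed rationals $\lambda\in(0,1)$ and
$m\in(0,1]$}
\label{tab:results}
\centering
\begin{tabular}{@{}l@{\quad}c@{\quad}c@{}}
\toprule
Open minded knowledge bases & in P & coNP-complete\\
\midrule
any TBox, uncertain bounds at most $\lambda$ & $m\ge\lambda$ & $m<\lambda$\\
no TBox, all bounds $\lambda$, concept name query & $m\ge\lambda^2$ & $m<\lambda^2$\\
\bottomrule
\end{tabular}
\end{table}

The reduction behind the main result lets the TBox decode an error-correcting
code. It turns a Boolean circuit with $k$ inputs into a knowledge base with
$O(k)$ uncertain statements, however many gates the circuit has. Conversely,
exact reasoning with $n$ uncertain statements reduces to satisfiability of
circuits with $n$ inputs. Up to a constant factor in $n$, the coarse distinction
above is therefore as hard as exact reasoning.

Section~\ref{sec:logic} recalls the logic and gives a small counterexample to
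the algorithm of~\cite{PP17}. Section~\ref{sec:properties} establishes the upper
bounds, and Section~\ref{sec:hard} proves the main result.
Section~\ref{sec:nogci} treats knowledge bases that contain only uncertain
statements.

\section{Open Minded Statistical \el}
\label{sec:logic}

\el concepts are formed from concept names and $\top$ by conjunction
$C\sqcap D$ and existential restriction $\exists r.C$. Interpretations have the
usual semantics and a finite, non-empty domain. We write $[C]^\Imc=|C^\Imc|$ and
$p^\Imc(C)=[C]^\Imc/[\top]^\Imc$. A TBox $\Tmc$ is a finite set of general
concept inclusions (GCIs) $C\sqsubseteq D$, and $C\sub D$ means that
$C^\Imc\subseteq D^\Imc$ in all models of $\Tmc$.

We use two standard facts~\cite{BBL05}. First, $\sub$ is decidable in polynomial
time. Second, for every concept $X$ and every finite set $\mathcal D$ of
concepts, $\Tmc$ has a finite \emph{canonical} model with an element $\delta_X$
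that belongs to $D\in\mathcal D$ iff $X\sub D$.

\begin{definition}[Open Minded KB]
An \emph{open minded knowledge base} (KB) is a pair $\Kmc=(\Tmc,\Cmc)$, where
$\Tmc$ is a TBox and
\[
\Cmc=\{(A_i\mid B_i)[\ell_i,1] : 1\le i\le n\}
\]
is a set of \emph{conditionals}, with \el concepts $A_i,B_i$ and rationals
$0<\ell_i<1$. A \emph{model} of $\Kmc$ is a model $\Imc$ of $\Tmc$ with
$[A_i\sqcap B_i]^\Imc\ge\ell_i[B_i]^\Imc$ for all $i$.
\end{definition}
Requiring $0<\ell_i<1$ loses nothing, since a statement with lower bound $1$ is
equivalent to a GCI and one with lower bound $0$ always holds. Thus, for us,
conditionals are always uncertain, and $n$ is their number. Numbers are written
in binary. We let $H_i=A_i\sqcap B_i$, and we call $i$ a \emph{prior} if
$\top\sub B_i$.

The one-element interpretation in which every concept name and every role name
is full is a model of every open minded KB. Its element belongs to all \el
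concepts, and we call it \emph{universal}. Hence the following value is always
defined.

\begin{definition}[Necessity]
The \emph{necessity} of a concept $C$ in $\Kmc$ is
\[
\nec_\Kmc(C)=\inf\{p^\Imc(C) : \Imc\text{ is a model of }\Kmc\}.
\]
\end{definition}

\paragraph{\bf $m$-Necessity Problem:} Given $\Kmc$ and $C$, decide whether
$\nec_\Kmc(C)\ge m$.\footnote{This is the problem addressed by the algorithm and
the correctness theorem of~\cite{PP17}. The definition there is phrased through
p-entailment and could also be read as asking whether $\nec_\Kmc(C)=m$. By
Theorem~\ref{thm:gap}, that version is NP-hard for $m=0$.}

\medskip
The algorithm of~\cite{PP17} maintains a lower bound $\Lmc(A)$ for each concept
name, starting from $0$, with $\Lmc(\top)=1$. A conditional
$(A\mid B)[\ell,1]$ raises $\Lmc(A)$ to $\ell\cdot\Lmc(B)$, a GCI
$A_1\sqcap A_2\sqsubseteq B$ raises $\Lmc(B)$ to $\Lmc(A_1)+\Lmc(A_2)-1$, and
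bounds are passed along subsumptions between names. These rules are sound, but
they can miss consequences.

\begin{example}
\label{exa:counter}
Let $\Kmc=(\Tmc,\Cmc)$ with
\[
\Tmc=\{A_i\sqcap A_j\sqsubseteq C : 1\le i<j\le 3\},\qquad
\Cmc=\{(A_i\mid\top)[0.5,1] : 1\le i\le 3\}.
\]
The rules stop at $\Lmc(A_i)=0.5$ and $\Lmc(C)=0$. In a model $\Imc$, however,
an element outside $C$ belongs to at most one $A_i$. Therefore
\[
1.5\le \sum_{i=1}^3 p^\Imc(A_i)\le 3p^\Imc(C)+(1-p^\Imc(C)),
\]
and so $p^\Imc(C)\ge 0.25$. The model with domain $\{0,1,2,3\}$,
$A_i^\Imc=\{0,i\}$ and $C^\Imc=\{0\}$ shows that $\nec_\Kmc(C)=0.25$.
\end{example}
The proof sketch in~\cite{PP17} starts from an interpretation that attains all
computed bounds at once and satisfies the conjunctive GCIs. In
Example~\ref{exa:counter}, no such interpretation exists.

\section{Properties of Necessity}
\label{sec:properties}

We first describe necessity by a linear program. The description rests on an
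observation from~\cite{PP17} that remains valid: witnesses for existential
restrictions need only a vanishing part of the domain.

Let $*$ be a new symbol that stands for the universal element, with the
convention that $*\sub D$ for all $D$. A \emph{mixture} $\nu$ is a finitely
supported probability distribution over \el concepts and $*$. We write $\nu[D]$
for the total weight of those $X$ with $X\sub D$. The mixture is
\emph{admissible} if $\nu[H_i]\ge\ell_i\,\nu[B_i]$ for all $i$. For
$I\subseteq\{1,\dots,n\}$, let $H_I=\bigsqcap_{i\in I}H_i$. An empty conjunction
is $\top$.

\begin{lemma}[Mixture Lemma]
\label{lem:mix}
$\nec_\Kmc(C)$ is the minimum of $\nu[C]$ over all admissible mixtures $\nu$.
The minimum is attained by a mixture of the concepts $H_I$.
\end{lemma}
\begin{proof}
Let $\nu$ be admissible. Take the disjoint union of the one-element model, with
universal element $\delta_*$, and a canonical model for each concept $X$ in the
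support of $\nu$. Here $\mathcal D$ consists of $C$ and all $H_i$ and $B_i$. A
\emph{copy} of an element has the same concept names and role successors, and no
predecessors. It belongs to the same concepts as the original, and adding it
does not affect other elements. Thus, adding copies preserves $\Tmc$.

For an integer $M$, add $\lceil M\nu(X)\rceil$ copies of $\delta_X$ for each $X$
in the support, and $\lceil\sqrt M\rceil$ further copies of $\delta_*$. As $M$
grows, the resulting interpretation $\Imc_M$ satisfies
\[
[H_i]^{\Imc_M}-\ell_i[B_i]^{\Imc_M}
\ge M\bigl(\nu[H_i]-\ell_i\nu[B_i]\bigr)+(1-\ell_i)\sqrt M-O(1).
\]
Since $\ell_i<1$, it is a model of $\Kmc$ for large $M$. Moreover,
$p^{\Imc_M}(C)$ tends to $\nu[C]$. Hence $\nec_\Kmc(C)\le\nu[C]$.

Conversely, let $\Imc$ be a model of $\Kmc$. For an element $\delta$, put
$I(\delta)=\{i : \delta\in H_i^\Imc\}$, and let $\nu$ be the distribution of
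$H_{I(\delta)}$ for a uniformly chosen $\delta$. As $\delta$ belongs to
$H_{I(\delta)}$, we have $\nu[D]\le p^\Imc(D)$ for every concept $D$, with
equality for $D=H_i$. So $\nu$ is admissible and $\nu[C]\le p^\Imc(C)$. The
admissible mixtures of the concepts $H_I$ form a compact set, so the minimum is
attained.
\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
The $m$-necessity problem is in coNP, even if $m$ is part of the input. It can
be decided in polynomial time with an oracle for satisfiability of Boolean
circuits with at most $n$ inputs, and hence in time $2^n$ times a polynomial.
\end{theorem}
\begin{proof}
Let $\chi_I(D)$ be $1$ if $H_I\sub D$ and $0$ otherwise, and let
$a_{iI}=\chi_I(H_i)-\ell_i\chi_I(B_i)$. Given $I$, these numbers are computable
in polynomial time. By Lemma~\ref{lem:mix},
\[
\nec_\Kmc(C)=\min\Bigl\{\sum_I\chi_I(C)x_I :
x\ge0,\ \sum_I x_I=1,\ \sum_I a_{iI}x_I\ge0\text{ for all }i\Bigr\}.
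\]
A basic optimal solution has at most $n+1$ non-zero entries, each of polynomial
length. If $\nec_\Kmc(C)<m$, we can guess and verify such a solution.

By duality, $\nec_\Kmc(C)\ge m$ iff some $y\in\mathbb R_{\ge0}^n$ satisfies
$m+\sum_i a_{iI}y_i\le\chi_I(C)$ for all $I$. For a given rational $y$, a circuit
of polynomial size with $n$ inputs recognizes the sets $I$ whose inequality is
violated. With $n+1$ oracle calls we find such a set or learn that there is
none. Given such a separation procedure, the ellipsoid method decides
feasibility of a system of inequalities, each of polynomial length, in
polynomial time~\cite[Chapter~6]{GLS88}.
\qed
\end{proof}
Next, we show that conditionals never support a conclusion above their largest
bound, and that they reach this bound only in the obvious way.

\begin{proposition}[Ceiling]
\label{prop:ceiling}
Let $\lambda\in(0,1)$ and $\ell_i\le\lambda$ for all $i$. If $\top\sub C$, then
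$\nec_\Kmc(C)=1$. Otherwise $\nec_\Kmc(C)\le\lambda$, with equality iff some
prior $i$ has $\ell_i=\lambda$ and $H_i\sub C$.
\end{proposition}
\begin{proof}
The first claim is immediate, so assume $\top\not\sub C$. The mixture with
weight $\lambda$ on $*$ and $1-\lambda$ on $\top$ is admissible, which gives
$\nec_\Kmc(C)\le\lambda$. A prior as in the statement clearly forces equality.

Suppose that there is no such prior, and let $R$ be the set of priors with
$\ell_i=\lambda$. Choose $0<\tau\le\lambda(1-\lambda)/(n+1)$ such that
$\tau\le\lambda-\ell_i$ whenever $\ell_i<\lambda$. Let $\nu$ put weight
$\lambda-\tau$ on $*$, weight $\tau$ on $H_i$ for each $i\in R$, and the rest on
$\top$. For $i\in R$ we have $\nu[H_i]\ge\lambda$. For the other priors,
$\nu[H_i]\ge\lambda-\tau\ge\ell_i$. If $i$ is not a prior, then
$\nu[B_i]\le\lambda+n\tau$, and so
\begin{equation}
\label{eq:slack}
\ell_i\,\nu[B_i]\le\lambda^2+n\tau\le\lambda-\tau\le\nu[H_i].
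\end{equation}
Thus $\nu$ is admissible, and $\nu[C]=\lambda-\tau<\lambda$.
\qed
\end{proof}

\section{Reasoning below the Ceiling}
\label{sec:hard}

Proposition~\ref{prop:ceiling} decides $m$-necessity in polynomial time when
$m\ge\lambda$. The following theorem shows that every smaller positive threshold
is hard.

\begin{theorem}
\label{thm:gap}
Fix rationals $0<m<\lambda<1$. Given a Boolean circuit $\varphi$ with $k\ge1$
inputs, one can construct in polynomial time an open minded KB $\Kmc_\varphi$
without roles and a concept name $C$ such that:
\begin{enumerate}
\item $\Kmc_\varphi$ has $O(k)$ conditionals, all of the form
  $(A\mid\top)[\lambda,1]$ for a concept name $A$;
\item if $\varphi$ is satisfiable, then $C$ is empty in some model of
  $\Kmc_\varphi$;
\item if $\varphi$ is unsatisfiable, then $\nec_{\Kmc_\varphi}(C)\ge m$.
\end{enumerate}
\end{theorem}
Each name $A$ in a conditional will be a weak hint about an encoded assignment
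for $\varphi$. From any small constant fraction of the hints, the TBox
reconstructs a few candidate assignments, and it derives $C$ if they all falsify
$\varphi$. A random mask makes every hint true for a proportion at least
$\lambda$ of the domain, whichever assignment is encoded. We first describe the
code and then the KB.

\subsubsection{Constants and the graph.}
Let $\eps=\lambda-m$ and $\lambda'=(1+\lambda)/2$. Choose an integer $L\ge1$
with $(\lambda')^L<\eps/2$, and put $\theta=\eps/(2L^L)$. Let $\beta\le\theta/3$
be a power of $1/2$, and let $\eta=\beta^2/16$.

We need a $d$-regular bipartite multigraph with sides $U,V$ and edge set $E$,
where $|U|=|V|=N=\lceil\sqrt k\rceil^2$. The number $e(X,Y)$ of edges between
$X\subseteq U$ and $Y\subseteq V$ must always satisfy
\begin{equation}
\label{eq:mixing}
\Bigl|e(X,Y)-\frac{d|X||Y|}{N}\Bigr|\le\eta d\sqrt{|X||Y|}.
\end{equation}
For every square $N$, there is an explicit $8$-regular multigraph on $N$
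vertices whose non-trivial eigenvalues have absolute value at most
$5\sqrt2<8$~\cite{GG81,HLW06}. By the expander mixing lemma~\cite{HLW06}, the
bipartite double cover of its $j$-th power satisfies~\eqref{eq:mixing} as soon
as $(5\sqrt2/8)^j\le\eta$. We fix such a $j$, large enough that $d=8^j$ is also
at least $4/\beta$ and at least $2/(1-\lambda)$. All of these constants,
including $d$, depend only on $\lambda$ and $m$.

\begin{lemma}
\label{lem:graph}
The graph has the following properties.
\begin{enumerate}
\item Every subgraph with at least $\theta dN$ edges has a connected component
  with at least $\beta N$ vertices in $U$.
\item Let $X\subseteq U$ and $Y\subseteq V$ with $|X|\ge\beta N$. Suppose that
  $Y$ contains every vertex with at least $\beta d/2$ edges into $X$, and that
  $X$ contains every vertex with at least $(1-\beta/4)d$ edges into $Y$. Then
  $X=U$.
\end{enumerate}
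\end{lemma}
\begin{proof}
For the first claim, let the components have sides $X_i\subseteq U$ and
$Y_i\subseteq V$. If $|X_i|<\beta N$ for all $i$, then by~\eqref{eq:mixing} the
number of edges is at most
\[
\sum_i\Bigl(\beta d|Y_i|+\eta d\,\frac{|X_i|+|Y_i|}{2}\Bigr)
\le(\beta+\eta)dN<\theta dN.
\]

For the second claim, let $X'=U\setminus X$ and $Y'=V\setminus Y$. We have
$e(X,Y')\le\beta d|Y'|/2\le d|X||Y'|/(2N)$. With~\eqref{eq:mixing}, this gives
$|X||Y'|\le4\eta^2N^2$, and hence $|Y'|\le4\eta^2N/\beta$.

Suppose that $X'\ne\emptyset$. Every vertex of $X'$ has more than $\beta d/4$
edges into $Y'$, and every vertex of $Y'$ has more than
$(1-\beta/2)d\ge\beta d/4$ edges into $X'$. So $s=\sqrt{|X'||Y'|}$ is positive
and $e(X',Y')\ge\beta ds/4$. On the other hand, \eqref{eq:mixing} gives
$e(X',Y')\le ds^2/N+\eta ds$. It follows that
\[
\frac\beta4\le\frac sN+\eta\le\frac{2\eta}{\sqrt\beta}+\eta
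\le\frac{3\beta^{3/2}}{16}<\frac\beta4,
\]
a contradiction.
\qed
\end{proof}

\subsubsection{The code.}
We use an expander code of the kind studied in~\cite{SS96,RS06}. Let $\FF$ be
the field with $d$ elements, and number the edges at each vertex from $1$ to
$d$. Each vertex gets a \emph{local code}, which is a Reed--Solomon code of
length $d$ over $\FF$. Its dimension is $(1-\beta/4)d$ for vertices in $U$ and
$\beta d/2$ for vertices in $V$. Recall that two words of a Reed--Solomon code
of dimension $t$ that agree in $t$ positions are equal.

Let $Z\subseteq\FF^E$ be the space of words whose restriction to the edges at
each vertex lies in the local code of that vertex. Counting linear constraints
gives
\[
\dim Z\ge dN-\tfrac\beta4 dN-\bigl(1-\tfrac\beta2\bigr)dN
=\tfrac\beta4 dN\ge N\ge k.
\]
By Gaussian elimination, we find edges $e_1,\dots,e_k$ on which the words of $Z$
take all values in $\FF^k$. A word $z$ \emph{encodes} the assignment that sets
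the $i$-th input of $\varphi$ to $1$ iff $z_{e_i}\ne0$.

Let $\Sigma=\FF^d$ and $\Omega=\Sigma^d$, both with componentwise addition. The
\emph{block} of $z$ at $u\in U$ is the restriction $y_u\in\Sigma$ of $z$ to the
edges at $u$. For $v\in V$, let $v(i)\in U$ be the other end of the $i$-th edge
at $v$. The \emph{view} of $z$ at $v$ is
$w^v=(y_{v(1)},\dots,y_{v(d)})\in\Omega$.

\subsubsection{The knowledge base.}
Let $\Smc$ be the family of all subsets of $\Omega$ with exactly
$\lceil\lambda|\Omega|\rceil$ elements. Since $|\Omega|\ge d\ge2/(1-\lambda)$,
these subsets have at most $\lambda'|\Omega|$ elements. The conditionals of
$\Kmc_\varphi$ are
\[
(A_{v,S}\mid\top)[\lambda,1]\qquad\text{for all }v\in V,\ S\in\Smc.
\]
There are $n=N|\Smc|=O(k)$ of them. Intuitively, $A_{v,S}$ says that
$w^v+\rho\in S$, where $\rho\in\Omega$ is a mask shared by all vertices. For
$\Amc\subseteq\Smc$, we let
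\[
A_{v,\Amc}=\bigsqcap_{S\in\Amc}A_{v,S},\qquad
W(\Amc,\rho)=\{w\in\Omega : w+\rho\in S\text{ for all }S\in\Amc\}.
\]

A \emph{hypothesis} is a triple
$h=(\rho,u_0,\sigma_0)\in\Omega\times U\times\Sigma$. It stands for the guess
that the mask is $\rho$ and that the block at $u_0$ is $\sigma_0$. For each $h$,
we introduce concept names $\Blk^h_{u,\sigma}$, $\Edg^h_{e,a}$ and
$\Gate^h_{g,b}$, where $u\in U$, $\sigma\in\Sigma$, $e\in E$, $a\in\FF$,
$b\in\{0,1\}$, and $g$ is an input or a gate of $\varphi$. They record the values
derived under $h$. A further name $\Fail^h$ records that $h$ has been refuted.
We assume that all gates are binary. For each $h=(\rho,u_0,\sigma_0)$, the TBox
contains the following GCIs.
\begin{description}
\item[T1.] $\top\sqsubseteq\Blk^h_{u_0,\sigma_0}$.
\item[T2.] $A_{v,\Amc}\sqcap\Blk^h_{v(i),\sigma}\sqsubseteq
  \Blk^h_{v(j),\sigma'}$, whenever every $w\in W(\Amc,\rho)$ with $w_i=\sigma$
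  has $w_j=\sigma'$.
\item[T3.] $\Blk^h_{u,\sigma}\sqsubseteq\Edg^h_{e,\sigma_i}$, whenever $e$ is
  the $i$-th edge at $u$.
\item[T4.] $\bigsqcap_{e\in J}\Edg^h_{e,a_e}\sqsubseteq\Edg^h_{e',a'}$, whenever
  $J\cup\{e'\}$ consists of edges at one vertex, and every word of its local
  code that has the values $(a_e)_{e\in J}$ has the value $a'$ at $e'$.
\item[T5.] $\Edg^h_{e_i,a}\sqsubseteq\Gate^h_{g,b}$, whenever $g$ is the $i$-th
  input, and $b=1$ iff $a\ne0$.
\item[T6.] $\Gate^h_{g_1,b_1}\sqcap\Gate^h_{g_2,b_2}\sqsubseteq
  \Gate^h_{g,f(b_1,b_2)}$, whenever the gate $g$ computes $f(g_1,g_2)$, and
  $\Gate^h_{g,0}\sqsubseteq\Fail^h$ for the output $g$.
\end{description}
The conditions in T2 and T4 may hold vacuously. Finally, for each $u\in U$, the
TBox contains
\begin{description}
\item[T7.] $\bigsqcap_{\rho\in\Omega,\,\sigma\in\Sigma}
  \Fail^{(\rho,u,\sigma)}\sqsubseteq C$.
\end{description}
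There are $O(N(N+|\varphi|))$ GCIs, each with a bounded number of names, and
they can be listed in polynomial time. The next two lemmas complete the proof of
Theorem~\ref{thm:gap}.

\begin{lemma}
If $\varphi$ is satisfiable, then $\Kmc_\varphi$ has a model in which $C$ is
empty.
\end{lemma}
\begin{proof}
Let $z\in Z$ encode a satisfying assignment, with blocks $y_u$ and views $w^v$.
We take $\Omega$ as the domain and set $C^\Imc=\emptyset$ and
$A_{v,S}^\Imc=\{\rho : w^v+\rho\in S\}$. Then
$[A_{v,S}]^\Imc=|S|\ge\lambda|\Omega|$, so all conditionals hold.

Call $h=(\rho',u,\sigma)$ \emph{true at} the element $\rho$ if $\rho'=\rho$ and
$\sigma=y_u$. If $h$ is not true at $\rho$, we put $\rho$ into all names with
superscript $h$. Then $\rho$ satisfies T1--T6 for $h$. If $h$ is true at $\rho$,
we put $\rho$ into exactly those names $\Blk^h$, $\Edg^h$ and $\Gate^h$ that
state the correct values for $z$ and the assignment it encodes, and we leave it
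out of $\Fail^h$. Now T2 holds at $\rho$, because $\rho\in A_{v,\Amc}^\Imc$
implies $w^v\in W(\Amc,\rho)$. T4 holds because $z\in Z$. The GCIs T1, T3, T5 and
T6 hold because the values are correct and the output is $1$.

For every element and every $u\in U$, one of the hypotheses in T7 is true at
that element. So the left-hand side of T7 is empty.
\qed
\end{proof}
For the other direction, we group the neighbors of a vertex into classes whose
blocks determine each other. This idea is taken from the list recovery algorithm
of Hemenway and Wootters~\cite{HW15}.

\begin{lemma}
If $\varphi$ is unsatisfiable, then $p^\Imc(C)\ge m$ in every model $\Imc$ of
$\Kmc_\varphi$.
\end{lemma}
\begin{proof}
We show that every element that belongs to at least $\eps n$ of the names
$A_{v,S}$ also belongs to $C$. Averaging the $n$ conditionals then gives
$\lambda\le p^\Imc(C)+\eps$, which is the claim.

Let $\delta$ be such an element, and put
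$\Amc_v=\{S : \delta\in A_{v,S}^\Imc\}$. Call $v\in V$ \emph{good} if
$|\Amc_v|\ge\eps|\Smc|/2$. At least $\eps N/2$ vertices are good. The fraction
of sets in $\Smc$ that contain $L$ given points is at most
$(\lambda')^L<\eps/2$. Hence, for a good vertex $v$, the set
$W_v=\bigcap\Amc_v$ has fewer than $L$ elements.

Each index $i\in\{1,\dots,d\}$ partitions $W_v$ according to the value of $w_i$.
There are at most $L^L$ partitions of $W_v$, so there is a set $I_v$ of at least
$d/L^L$ indices that all give the same partition. For $i,j\in I_v$, the
coordinate $w_i$ determines $w_j$ on $W_v$. The same holds on every translate
$W(\Amc_v,\rho)=W_v-\rho$. Consequently, for all $i,j\in I_v$, every hypothesis
$h$ and every $\sigma$, there is a $\sigma'$ such that T2 contains
\begin{equation}
\label{eq:step}
A_{v,\Amc_v}\sqcap\Blk^h_{v(i),\sigma}\sqsubseteq\Blk^h_{v(j),\sigma'}.
\end{equation}

Consider the subgraph formed by the $i$-th edges at $v$, for all good $v$ and
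all $i\in I_v$. It has at least $(\eps N/2)(d/L^L)=\theta dN$ edges. By
Lemma~\ref{lem:graph}(1), one of its components meets $U$ in a set $X_0$ with
$|X_0|\ge\beta N$. Fix $u_0\in X_0$, and let $h=(\rho,u_0,\sigma_0)$ with
arbitrary $\rho$ and $\sigma_0$. By T7, it suffices to show that $\delta$
belongs to $\Fail^h$.

Start from T1 and apply~\eqref{eq:step} along paths in the component. This shows
that, for each $u\in X_0$, $\delta$ belongs to $\Blk^h_{u,\sigma}$ for some
$\sigma$. Call $a$ a \emph{label} of the edge $e$ if $\delta$ belongs to
$\Edg^h_{e,a}$. An edge may have several labels. Let $X\subseteq U$ and
$Y\subseteq V$ consist of the vertices all of whose edges have a label. By T3,
$X_0\subseteq X$.

Suppose that the number of labeled edges at a vertex is at least the dimension
of its local code, and pick one label for each of them. At most one local
codeword agrees with these labels, so T4 labels all edges at that vertex. Thus
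$X$ and $Y$ satisfy the assumptions of Lemma~\ref{lem:graph}(2), and every edge
has a label.

Pick labels for $e_1,\dots,e_k$. By T5 and T6, $\delta$ belongs to the names
$\Gate^h_{g,b}$ that describe the evaluation of $\varphi$ on the corresponding
assignment. As $\varphi$ is unsatisfiable, the output is $0$, and $\delta$
belongs to $\Fail^h$.
\qed
\end{proof}
Long conjunctions can be split with fresh names without changing the
conditionals or the necessity of $C$. So Theorem~\ref{thm:gap} also holds for
the normal form used in~\cite{PP17}. Together with Theorem~\ref{thm:upper} and
Proposition~\ref{prop:ceiling}, it gives the first row of
Table~\ref{tab:results}.

\begin{theorem}
\label{thm:dichotomy}
Fix rationals $\lambda\in(0,1)$ and $m\in(0,1]$. For open minded KBs with all
$\ell_i\le\lambda$, the $m$-necessity problem is in P if $m\ge\lambda$ and
coNP-complete if $m<\lambda$.
\end{theorem}
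The gap in Theorem~\ref{thm:gap} also limits incomplete, approximate and
superpolynomial algorithms.

\begin{corollary}
\label{cor:limits}
Fix rationals $0<m<\lambda<1$, and consider open minded KBs with all
$\ell_i=\lambda$.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm that
  always returns a number in $[0,\nec_\Kmc(C)]$ returns $0$ on infinitely many
  inputs with $\nec_\Kmc(C)\ge m$.
\item Necessity can be approximated in polynomial time with additive error
  $\lambda/2$. Unless $\mathrm P=\mathrm{NP}$, no smaller constant is possible.
\item The following are equivalent, where polynomial factors in the input size
  are ignored: (a) necessity $0$ can be distinguished from necessity at least
  $m$ in time $2^{o(n)}$; (b) $m$-necessity can be decided in time $2^{o(n)}$;
  (c) satisfiability of circuits with $k$ inputs can be decided in time
  $2^{o(k)}$.
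\end{enumerate}
\end{corollary}
\begin{proof}
An algorithm that violates the first claim returns $0$ on $\Kmc_\varphi$ iff
$\varphi$ is satisfiable, with finitely many exceptions. For the second claim,
return $1$ if $\top\sub C$ and $\lambda/2$ otherwise. The error is at most
$\lambda/2$ by Proposition~\ref{prop:ceiling}. An error $\gamma<\lambda/2$ would
separate the two cases of Theorem~\ref{thm:gap} for any threshold strictly
between $2\gamma$ and $\lambda$. In the third claim, (b) trivially implies (a),
Theorem~\ref{thm:gap} shows that (a) implies (c), and Theorem~\ref{thm:upper}
shows that (c) implies (b).
\qed
\end{proof}

\section{Reasoning without GCIs}
\label{sec:nogci}

In the previous section, most of the work is done by the TBox. One may therefore
hope that purely statistical KBs are easier. We now assume that
$\Tmc=\emptyset$, that all $\ell_i$ equal $\lambda$, and that the query $C$ is a
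concept name. Conditionals may still contain complex concepts. In this setting,
$X\sub C$ holds iff $C$ is a top-level conjunct of $X$. The tractable range does
become larger.

\begin{proposition}
\label{prop:square}
Let $\Tmc=\emptyset$, let all $\ell_i=\lambda$, and let $C$ be a concept name.
\begin{enumerate}
\item If some prior $i$ has $H_i\sub C$, then $\nec_\Kmc(C)=\lambda$.
\item Otherwise, if $H_i\sub B_j$ and $H_j\sub C$ for some prior $i$ and some
  $j$, then $\nec_\Kmc(C)=\lambda^2$.
\item In all other cases, $\nec_\Kmc(C)<\lambda^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first case follows from Proposition~\ref{prop:ceiling}. In the second case,
every model satisfies
$p^\Imc(C)\ge\lambda p^\Imc(B_j)\ge\lambda p^\Imc(H_i)\ge\lambda^2$.

For the upper bounds, let $\tau=0$ in the second case and
$\tau=\lambda(1-\lambda)/(n+1)$ in the third. Let $X$ be the conjunction of all
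$H_j$ with $H_j\not\sub C$. Then $X\not\sub C$. Let $\nu$ put weight
$\lambda(\lambda-\tau)$ on $*$, weight $(1-\lambda)(\lambda-\tau)$ on $X$,
weight $\tau$ on $H_i$ for each prior $i$, and the rest on $\top$. We have
$\nu[C]=\lambda(\lambda-\tau)$, so it remains to check that $\nu$ is admissible.

If $j$ is a prior, then $X\sub H_j$, and so $\nu[H_j]\ge\lambda$. If $j$ is not
a prior and $H_j\not\sub C$, then $\nu[H_j]\ge\lambda-\tau$ and
$\nu[B_j]\le\lambda+n\tau$, and we conclude as in~\eqref{eq:slack}. Finally,
suppose that $j$ is not a prior and $H_j\sub C$. Either $\tau=0$ or no prior $i$
has $H_i\sub B_j$. In both cases $\nu[B_j]\le\lambda-\tau$, while
$\nu[H_j]\ge\lambda(\lambda-\tau)$.
\qed
\end{proof}
To show that tractability ends at $\lambda^2$, we use the following theorem of
Guruswami and Lee~\cite{GL18}. For every integer $q\ge2$ and every $\eps>0$, it
is NP-hard to distinguish between two kinds of $2q$-uniform hypergraphs:
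\begin{description}
\item[Colorable:] the vertices can be colored with $q$ colors so that every
  hyperedge contains all colors;
\item[Dense:] every vertex set of measure at least $\eps$ contains a hyperedge.
\end{description}
Here the measure of a set is its share of the vertices. The proof below works
equally well if the vertices are weighted.

\begin{theorem}
\label{thm:nogci}
Fix rationals $\lambda\in(0,1)$ and $m\in(0,1]$. For open minded KBs with empty
TBox and all $\ell_i=\lambda$, $m$-necessity of a concept name is in P if
$m\ge\lambda^2$ and coNP-complete if $m<\lambda^2$. Hardness holds without
roles.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:square} and
Theorem~\ref{thm:upper}. So let $m<\lambda^2$. Put $\mu=m/\lambda<\lambda$ and
$\eps=\min\{\mu,\lambda-\mu\}/2$, and choose $q$ with $1-1/q\ge\lambda$. Let
$(V,E)$ be a hypergraph with $E\ne\emptyset$, and put $g=\mu-\eps/|E|$. As
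$0<g<\lambda$, there are integers $0<a<b=O(|E|)$ with
\begin{equation}
\label{eq:ab}
g+(1-g)\,\frac ab=\lambda .
\end{equation}
We use a grid of concept names $X_{v,c}$, with rows $v\in V$ and columns
$c\in\mathbb Z_b$. Let $R_v$ be the conjunction of all names in row $v$, and let
$R_e=\bigsqcap_{v\in e}R_v$ for $e\in E$. For $i\in\mathbb Z_b$, let $D_i$ be
the conjunction of all names outside the columns $i,\dots,i+a-1$. Each column is
omitted by exactly $a$ of the $b$ concepts $D_i$. The KB $\Kmc$ consists of the
conditionals
\[
(R_v\mid\top)[\lambda,1],\qquad (D_i\mid\top)[\lambda,1],\qquad
(C\mid R_e)[\lambda,1]
\]
for all $v\in V$, $i\in\mathbb Z_b$ and $e\in E$. It has polynomial size.

Suppose that the hypergraph is colorable. We describe a finite model by rational
proportions. A proportion $g$ of the elements belongs to all $X_{v,c}$, and a
fraction $\lambda$ of these elements forms $C$. The other elements are divided
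equally among the pairs $(t,c')$ of a color and a column. An element for
$(t,c')$ belongs to $X_{v,c}$ unless $v$ has color $t$ and $c=c'$. It belongs to
$R_v$ iff $v$ does not have color $t$, so $p^\Imc(R_v)\ge1-1/q\ge\lambda$. It
belongs to $D_i$ whenever $D_i$ omits $c'$, so $p^\Imc(D_i)\ge\lambda$
by~\eqref{eq:ab}. It belongs to no $R_e$, because $e$ contains the color $t$.
Hence all conditionals hold, and $\nec_\Kmc(C)\le\lambda g<m$.

Now suppose that the hypergraph is dense, and let $\Imc$ be a model of $\Kmc$.
Let $G$ be the conjunction of all $X_{v,c}$. An element outside $G$ belongs to
at most $a$ of the concepts $D_i$. Averaging over $i$ gives
$\lambda\le p^\Imc(G)+(1-p^\Imc(G))a/b$, and so $p^\Imc(G)\ge g$
by~\eqref{eq:ab}. Let $\pi$ be the proportion of elements that belong to some
$R_e$. Every other element belongs to $R_v$ only for a set of vertices of
measure less than $\eps$. Averaging over $v$ gives
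$\pi\ge\lambda-\eps\ge\mu+\eps$.

Every $R_e$ contains $G$. If we had $p^\Imc(R_e)<\mu$ for all $e$, then
\[
\pi\le p^\Imc(G)+\sum_{e\in E}\bigl(p^\Imc(R_e)-p^\Imc(G)\bigr)
<\mu+|E|(\mu-g)=\mu+\eps,
\]
a contradiction. Thus $p^\Imc(R_e)\ge\mu$ for some $e$, and
$p^\Imc(C)\ge\lambda\mu=m$.
\qed
\end{proof}

\section{Related Work}

For unrestricted Statistical \el, the gap between NP and \textsc{NExpTime} left
in~\cite{PP17} was closed by Bednarczyk~\cite{Bed21}, with the upper bound
coming from~\cite{BE17}. The reductions in~\cite{PP17,Bed21} use statements
$(A\mid B)[0,0]$ to make concepts disjoint, and they concern consistency, which
is trivial for open minded KBs. In our reductions, the query concept takes the
place of a contradiction. We are not aware of an earlier lower bound for open
minded KBs or of an earlier correction of the polynomial-time claim.

The use of small basic solutions and of the ellipsoid method in
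Theorem~\ref{thm:upper} is standard in probabilistic
satisfiability~\cite{GKP88}. Finger~\cite{Fin19} obtained NP-completeness for
$\el^{++}$ with probabilities on axioms. In the propositional setting with
interval bounds, Lukasiewicz proved that deduction is NP-hard already over basic
events~\cite{Luk99a} and that rule systems with a bounded number of
probabilistic premises are incomplete over conjunctive events~\cite{Luk99b}.
Example~\ref{exa:counter} is a failure of local rules of the same kind.

NP-hardness of the gap in Theorem~\ref{thm:gap} can also be derived
from~\cite{GL18}, using one conditional per vertex and one GCI per hyperedge.
That route goes through the PCP theorem, and the number of conditionals grows
with the size of the circuit. It therefore does not give the linear bound or
Corollary~\ref{cor:limits}(3).

The coding ingredients of our reduction are known. Expander codes go back to
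Sipser and Spielman~\cite{SS96}, and the version with two Reed--Solomon codes of
different rates is analyzed by Roth and Skachek~\cite{RS06}. List recovery by
propagation in expanders was developed by Guruswami and Indyk~\cite{GI04} and by
Hemenway and Wootters~\cite{HW15}. The names $A_{v,S}$ form a slice of the long
code~\cite{BGS98}, and the mask plays the role that randomized proofs play in
the work of Feige and Kilian~\cite{FK98}. Gaps for monotone circuits and
formulas have been produced without PCPs in parameterized
complexity~\cite{Mar13}, recently with list recoverable codes~\cite{LZ26}.
Section~\ref{sec:hard} combines these ingredients into a decoder that consists
of GCIs and works from an arbitrarily small constant fraction of linearly many
hints.

\section{Conclusions}

Dropping upper bounds from Statistical \el guarantees consistency and places
$m$-necessity in coNP, but it does not make the problem tractable unless
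$\mathrm P=\mathrm{NP}$. With uncertain bounds at most $\lambda$, subsumption
tests settle the thresholds $m\ge\lambda$. Every smaller positive threshold is
coNP-complete, and is hard to separate even from $0$. Without GCIs, for uniform
bounds and concept name queries, the boundary lies at $\lambda^2$. On the
positive side, exact reasoning takes polynomial time over any \el TBox when the
number of conditionals is logarithmic in the input size.

Our gap result treats $\lambda-m$ as a constant. When all bounds equal
$\lambda$, the proof of Proposition~\ref{prop:ceiling} shows that a necessity
below $\lambda$ is at most $\lambda-\lambda(1-\lambda)/(n+1)$. We leave open
whether it is NP-hard to distinguish necessity $0$ from necessity at least
$\lambda-n^{-c}$ for some constant $c>0$.

\begin{thebibliography}{99}

\bibitem{BBL05}
Baader, F., Brandt, S., Lutz, C.: Pushing the \el envelope. In: Proc.\ IJCAI
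(2005)

\bibitem{BE17}
Baader, F., Ecke, A.: Extending the description logic \ALC with more expressive
cardinality constraints on concepts. In: Proc.\ GCAI (2017)

\bibitem{Bed21}
Bednarczyk, B.: Statistical \el is ExpTime-complete. Inf.\ Process.\ Lett.\ 169
(2021), arXiv:1911.00696

\bibitem{BGS98}
Bellare, M., Goldreich, O., Sudan, M.: Free bits, PCPs, and
nonapproximability---towards tight results. SIAM J.\ Comput.\ 27(3) (1998)

\bibitem{FK98}
Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J.\ Comput.\
Syst.\ Sci.\ 57(2) (1998)

\bibitem{Fin19}
Finger, M.: Extending description logic $\el^{++}$ with linear constraints on
the probability of axioms. arXiv:1908.10405 (2019)

\bibitem{GG81}
Gabber, O., Galil, Z.: Explicit constructions of linear-sized
superconcentrators. J.\ Comput.\ Syst.\ Sci.\ 22(3) (1981)

\bibitem{GKP88}
Georgakopoulos, G., Kavvadias, D., Papadimitriou, C.H.: Probabilistic
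satisfiability. J.\ Complexity 4(1) (1988)

\bibitem{GLS88}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and
Combinatorial Optimization. Springer (1988)

\bibitem{GI04}
Guruswami, V., Indyk, P.: Linear-time list decoding in error-free settings. In:
Proc.\ ICALP (2004)

\bibitem{GL18}
Guruswami, V., Lee, E.: Strong inapproximability results on balanced
rainbow-colorable hypergraphs. Combinatorica 38(3) (2018), ECCC TR14-043

\bibitem{Hal90}
Halpern, J.Y.: An analysis of first-order logics of probability. Artif.\
Intell.\ 46(3) (1990)

\bibitem{HW15}
Hemenway, B., Wootters, M.: Linear-time list recovery of high-rate expander
codes. In: Proc.\ ICALP (2015), arXiv:1503.01955

\bibitem{HLW06}
Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications.
Bull.\ Amer.\ Math.\ Soc.\ 43(4) (2006)

\bibitem{LZ26}
Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set
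cover. arXiv:2609.19623 (2026)

\bibitem{Luk99a}
Lukasiewicz, T.: Probabilistic deduction with conditional constraints over basic
events. J.\ Artif.\ Intell.\ Res.\ 10 (1999)

\bibitem{Luk99b}
Lukasiewicz, T.: Local probabilistic deduction from taxonomic and probabilistic
knowledge-bases over conjunctive events. Int.\ J.\ Approx.\ Reason.\ 21(1)
(1999)

\bibitem{Mar13}
Marx, D.: Completely inapproximable monotone and antimonotone parameterized
problems. J.\ Comput.\ Syst.\ Sci.\ 79(1) (2013)

\bibitem{PP17}
Pe\~naloza, R., Potyka, N.: Towards statistical reasoning in description logics
over finite domains. In: Proc.\ SUM (2017), full version arXiv:1706.03207

\bibitem{RS06}
Roth, R.M., Skachek, V.: Improved nearly-MDS expander codes. IEEE Trans.\ Inf.\
Theory 52(8) (2006)

\bibitem{SS96}
Sipser, M., Spielman, D.A.: Expander codes. IEEE Trans.\ Inf.\ Theory 42(6)
(1996)

\end{thebibliography}

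\end{document}
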